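\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nullspace}{null}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\Aff}{\mathcal{A}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{The price of strict feasibility: facial reduction \\ at factor width three can force nearly quadratic fill-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permenter and Parrilo showed that facial reduction of a semidefinite program (SDP) need not add nonzeros when the reducing certificates have factor width two. We show that this guarantee fails at width three, however the reduced problem is written. The cone of nonnegative univariate polynomials of degree at most $2d-2$ is a projection of the feasible set of an SDP in equation form with $O(d\log d)$ nonzeros, and one certificate of factor width at most three exposes the minimal face of this SDP. Yet every strictly feasible SDP that projects exactly onto this cone has at least $d^2$ nonzeros, whatever auxiliary variables, blocks and real coefficients it uses. The exponent two is optimal for equation-form SDPs that need one reduction step. We also show that every exact formulation of the cone with fewer than $d^2$ nonzeros makes dual solution recovery impossible for almost every bounded instance of polynomial minimization. Finally, every exact dual of our sparse SDP in which the cost vector enters affinely, through the constant terms, has at least $d(d+1)/2$ nonzeros.
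\end{abstract}

\section{Introduction}

Facial reduction \cite{BW} turns a semidefinite program (SDP) that is feasible, but not strictly feasible, into an equivalent program over a smaller cone of positive semidefinite (PSD) matrices. The smaller program can have much denser data. Permenter and Parrilo \cite[Proposition 2]{PP} identified a case in which it does not. If every reducing certificate is scaled diagonally dominant, i.e., has factor width at most two, then the face can be written as $U\Sym^d_+U^T$ where the columns of $U$ have disjoint supports. Each reduced data matrix $U^TAU$ then has no more nonzeros than $A$. Their method also admits wider certificates, and we ask how much of this guarantee survives for them.

\paragraph{Motivating example}
Consider the constraints
\[
\begin{pmatrix} 1&1&-1\\ 1&1&-1\\ -1&-1&1\end{pmatrix}\cdot X=0,\qquad X\in\Sym^3_+ .
\]
The data matrix is a reducing certificate of factor width three. If $X$ is the Gram matrix of vectors $v_1,v_2,v_3$, the equation says that $v_3=v_1+v_2$. Facial reduction eliminates $v_3$, and replaces every occurrence of $X_{33}$ by $X_{11}+X_{12}+X_{21}+X_{22}$.

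\medskip
A degenerate SDP can thus add two of its Gram vectors at the cost of nine nonzeros, however large $X$ is. By chaining such constraints it can run a fast Fourier transform on them. It is no surprise that eliminating the intermediate vectors produces dense data. One might hope, however, to avoid this by choosing a better basis, recombining equations, adding variables, splitting the matrix into blocks, or modeling the problem afresh. We prove that none of this helps. For some convex sets, every sparse exact description violates strict feasibility.

Section~\ref{sec:background} defines the formulations that we allow. Section~\ref{sec:approach} proves a lower bound on their density. Section~\ref{sec:sparse} constructs the sparse SDPs and determines the worst-case fill-in of one reduction step up to logarithmic factors. Section~\ref{sec:dual} treats dual solutions and extended duals, and Section~\ref{sec:examples} gives further examples.

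\subsection{Prior work}

The sparsity guarantee of \cite{PP} rests on the structure of matrices of factor width two \cite{BCPT} and of their null spaces \cite{CT}. Sieve-SDP \cite{ZPT} keeps data sparse by only deleting rows, columns and constraints. Hu and Xu \cite{HX} describe the faces that width two finds in relaxations of binary programs, and show that a restricted search can take many steps or stop early. Both \cite{PP} and \cite{HX} point out that a dense basis of the face can give dense reduced data. We know of no earlier proof that fill-in can be unavoidable over all reformulations.

Lower bounds for arbitrary reformulations usually start from the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT} and bound the order of the matrices; see, e.g., \cite{LRS}. Closest to our work is a theorem of Averkov \cite{Av}, which extends an argument of Fawzi \cite{Fa} and was generalized by Saunderson \cite{Sa}. It implies that every semidefinite description of the nonnegative polynomials of degree at most $2d-2$ has a block of order at least $d$. Bounds on the order cannot detect a cost of strict feasibility, because facial reduction never increases the order. We take from these papers the use of neighborliness, and Lemma~\ref{lem:span} is an infinite version of Averkov's Ramsey argument. What is new is to apply it to the individual rows of a block of unbounded order.

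Vanderbei \cite{Va} encoded the fast Fourier transform in sparse linear constraints on scalar variables. We apply the same idea to Gram vectors. Sampling and fast transforms are used for sums of squares in \cite{LP,RV}, where the solver exploits structured dense data. Exact duals are due to Ramana \cite{Ra}. Pataki derives them from facial reduction \cite{Pa13} and characterizes the systems for which the ordinary dual can fail \cite{Pa17}.

\subsection{Contributions}

Let $\Pd$ denote the cone of nonnegative univariate polynomials of degree at most $2d-2$. A \emph{formulation} of a set is a system of linear equations and semidefinite constraints whose feasible set projects exactly onto it. Like facial reduction itself, a formulation does not depend on an objective function.

\paragraph{A lower bound on density}
Every strictly feasible formulation of $\Pd$ has a block whose sparsity pattern has $d$ rows with at least $d$ entries each (Theorem~\ref{thm:dense}). The usual Gram matrix formulation attains this bound. The theorem holds for all cones with the same neighborliness property. It also covers partial reduction: if each matrix variable has corank at most $r$ at some feasible point, there are at least $d^2/(r+1)$ nonzeros.

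\paragraph{Unavoidable fill-in}
The cone $\Pd$ has a formulation in equation form with $O(d\log d)$ nonzeros whose minimal face is exposed by one certificate of factor width at most three (Theorem~\ref{thm:main}). With $O(d\log d\log\log d)$ nonzeros, all equal to $\pm1$, one linear program of \cite{PP} finds this face. So an SDP with $s$ nonzeros can need $\Omega(s^2/\log^2 s)$ nonzeros to become strictly feasible. In equation form, $O(s^2)$ suffice whenever one step reaches the minimal face (Proposition~\ref{prop:upper}).

\paragraph{Dual solution recovery}
Suppose a formulation of $\Pd$ with fewer than $d^2$ nonzeros is used to minimize a polynomial of degree $2d-2$. For almost every such polynomial that is bounded below, the SDP has no dual solution with zero duality gap (Theorem~\ref{thm:dual}). No improvement of the recovery procedure of \cite{PP} can succeed on these instances.

\paragraph{Extended duals}
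Every formulation of the dual cone $\Pd^*$, strictly feasible or not, has at least $d(d+1)/2$ nonzeros (Theorem~\ref{thm:ext}). Hence exact duals in which the cost vector enters affinely through the constant terms, as it does in Ramana's, cannot preserve sparsity in general.

\section{Background on formulations}\label{sec:background}

\subsection{Notation and preliminaries}

Throughout, $d\ge2$ and $k:=d-1$. We write $\binom{I}{k}$ for the set of $k$-element subsets of $I$, and $\lin$ for linear span. Convex cones contain the origin, and $\K^*$ is the dual cone of $\K$. The symmetric and PSD matrices of order $n$ form the sets $\Sym^n$ and $\Sym^n_+$, and $A\cdot B:=\Tr AB$. A matrix has \emph{factor width} at most $w$ if it is a sum of matrices $hh^T$ in which each $h$ has at most $w$ nonzeros.

For PSD operators $P,Q$ on a Euclidean space we often use the equivalences
\begin{equation}\label{eq:psd}
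\Tr PQ=0\iff PQ=0\iff QP=0\iff QPQ=0\iff PQP=0 .
\end{equation}
The \emph{compression} of $B\in\Sym^n$ to a subspace $V\subseteq\R^n$ is the operator $v\mapsto\Pi Bv$ on $V$, where $\Pi$ is the orthogonal projection onto $V$. The PSD matrices with range in $V$ form a face $\mathcal F(V)$ of $\Sym^n_+$. Its dual cone consists of the matrices whose compression to $V$ is PSD.

\subsection{Formulations, patterns and defects}

Solvers accept semidefinite constraints both as matrix variables and as linear matrix inequalities (LMIs). Converting one form into the other can destroy sparsity, so we allow both. Consider a system in scalar variables $w=(u,z)\in\R^m\times\R^l$ and \emph{blocks} $X_j\in\Sym^{n_j}$:
\begin{equation}\label{eq:form}
\begin{array}{ll}
a_i^Tw+\sum_{j=1}^p A_{ij}\cdot X_j=b_i & \text{for finitely many } i,\\[2pt]
X_j=Z_j(w) & \text{for } p<j\le N,\\[2pt]
X_j\succeq0 & \text{for } 1\le j\le N,
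\end{array}
\end{equation}
where the $A_{ij}$ are symmetric and the $Z_j$ are affine maps. The first $p$ blocks are \emph{matrix variables} and the others are \emph{LMIs}. Let $\Aff$ denote the affine set defined by the first two lines.

\begin{defn}
The system \eqref{eq:form} is a \emph{formulation} of $\K\subseteq\R^m$ if $\K$ is the set of values of $u$ at feasible points. It is \emph{strictly feasible} if all blocks are positive definite at some feasible point. It is in \emph{equation form} if $p=N=1$.
\end{defn}

Equation form, which here permits free scalar variables, is the form reduced in \cite[Section 6.2]{PP}. For it, a \emph{reducing certificate} is a nonzero $S\succeq0$ with $S\cdot X=0$ on $\Aff$. The certificate exposes the face $\mathcal F(\nullspace S)$, which contains every feasible $X$.

The \emph{nonzeros} of a formulation are those of the $a_i$, $A_{ij}$, $b_i$ and of the coefficient matrices of the $Z_j$, constant terms included. Both triangles of a symmetric matrix are counted.

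The \emph{pattern} $G_j$ of a matrix variable is the set of positions at which some $A_{ij}$ is nonzero. The pattern $G_j$ of an LMI is the set of positions at which $Z_j$ is not identically zero. A formulation has at least $\sum_j|G_j|$ nonzeros.

Let $V_j$ be the sum of the ranges of $X_j$ over all feasible points. An average of finitely many feasible points satisfies $\range X_j=V_j$ for all $j$, so $\mathcal F(V_j)$ is the minimal face of block $j$. The \emph{defect} of a matrix variable is $r_j:=n_j-\dim V_j$. For an LMI we set $r_j:=0$, whether or not it can hold strictly. All defects of a strictly feasible formulation are zero.

\subsection{Multipliers}

The next lemma is the factorization argument of \cite{GPT}, with the patterns recorded.

\begin{lem}\label{lem:mult}
Let \eqref{eq:form} be a formulation of a convex cone $\K$, and let $c\in\K^*$. There are symmetric matrices $B_1,\dots,B_N$ such that
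\begin{equation}\label{eq:mult}
\langle c,u\rangle=\sum_{j=1}^N B_j\cdot X_j
\end{equation}
at every feasible point, and the following statements hold.
\begin{enumerate}
\item For $j\le p$, the matrix $B_j$ is supported on $G_j$ and its compression to $V_j$ is PSD.
\item For $j>p$, the matrix $B_j$ is PSD.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal C:=\R^{m+l}\times\prod_j\mathcal F(V_j)$. The feasible set equals $\Aff\cap\mathcal C$, and $\Aff$ meets the relative interior of $\mathcal C$. The minimum of $\langle c,u\rangle$ on this set is zero. By strong conic duality, $\langle c,u\rangle$ agrees on $\Aff$ with an element of $\mathcal C^*$. That is, \eqref{eq:mult} holds on all of $\Aff$ for some $B_j\in\mathcal F(V_j)^*$.

For $j\le p$, an entry of $X_j$ outside $G_j$ can be changed, together with its transpose, without leaving $\Aff$ or changing any other variable. Hence $B_j$ vanishes outside $G_j$. For $j>p$, replace $B_j$ by $\Pi B_j\Pi$, where $\Pi$ projects orthogonally onto $V_j$. This matrix is PSD, and \eqref{eq:mult} still holds at feasible points.
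\end{proof}

\subsection{Neighborly cones}

We use a version of the neighborliness property of \cite{Av,Sa} that treats a cone and its dual alike.

\begin{defn}
A convex cone $\K$ is \emph{$k$-neighborly} if there are an infinite set $I$ and families $(\mu_t)_{t\in I}$ and $(\nu_T)_{T\in\binom Ik}$, one in $\K$ and the other in $\K^*$, such that $\langle\mu_t,\nu_T\rangle=0$ exactly when $t\in T$.
\end{defn}

Identify polynomials in $\tau$ with their coefficient vectors, so that $\Pd\subseteq\R^{2d-1}$. Both $\Pd$ and $\Pd^*$ are $k$-neighborly, with $I=\R$ and
\begin{equation}\label{eq:munu}
\mu_t:=(1,t,\dots,t^{2d-2})\in\Pd^*,\qquad \nu_T:=\prod_{s\in T}(\tau-s)^2\in\Pd .
\end{equation}
Nonnegative univariate polynomials are sums of squares. So $\Pd$ has the strictly feasible \emph{Gram formulation}
\[
u_e=\sum_{i+j=e}Q_{ij}\quad(0\le e\le 2d-2),\qquad Q=(Q_{ij})_{i,j=0}^{d-1}\succeq0,
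\]
whose pattern has $d^2$ positions. The cone $\Pd^*$ is that of PSD Hankel matrices of order $d$.

\section{Our approach}\label{sec:approach}

Lemma~\ref{lem:mult} splits $\langle\mu_t,\nu_T\rangle$ into nonnegative terms, one for each block. We show that the term of a sparse block vanishes identically once $I$ is replaced by a suitable infinite subset. This cannot happen to all blocks, so one of them is dense.

\subsection{Spanning subsets}

\begin{lem}\label{lem:span}
Let $I$ be infinite, and let $(L_t)_{t\in I}$ be subspaces of a finite-dimensional space $F$. There are an infinite set $J\subseteq I$ and a subspace $L$ for which the following statements hold.
\begin{enumerate}
\item $\sum_{t\in J'}L_t=L$ for every infinite $J'\subseteq J$.
\item If $\dim F\le k$, then also $\sum_{t\in T}L_t=L$ for every $T\in\binom Jk$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose an infinite $J$ that minimizes the dimension of $L:=\sum_{t\in J}L_t$. This gives the first statement. It follows that a proper subspace of $L$ contains $L_t$ for only finitely many $t\in J$.

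We can therefore pick distinct $t_1,t_2,\ldots\in J$ such that $L_{t_i}$ lies in no proper subspace of $L$ that is a sum of some, possibly none, of $L_{t_1},\dots,L_{t_{i-1}}$. Replace $J$ by $\{t_1,t_2,\dots\}$. When any $k$ of these subspaces are added in order, each one raises the dimension of the sum until the sum equals $L$. If $\dim F\le k$, it reaches $L$.
\end{proof}

Both properties pass to infinite subsets of $J$. Hence one set $J$ can be chosen for finitely many families of subspaces at once.

\subsection{Complementary systems}

\begin{defn}
A \emph{complementary system} on a Euclidean space $E$, with infinite index set $I$, consists of PSD operators $(P_t)_{t\in I}$ and $(Q_T)_{T\in\binom Ik}$ on $E$ such that $P_tQ_T=0$ whenever $t\in T$. It \emph{vanishes on} $J\subseteq I$ if $P_tQ_T=0$ for all $t\in J$ and $T\in\binom Jk$.
\end{defn}

The next lemma is the main step. It places no bound on the dimension of $E$.

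\begin{lem}\label{lem:light}
Let $\mathcal R$ be either one of the two families of a complementary system on $E$. Call $v\in E$ \emph{light} if $\dim\lin\{Rv:R\in\mathcal R\}\le k$. If the light vectors span a subspace $\Lambda$ of codimension at most $k$, then the system vanishes on some infinite set.
\end{lem}

\begin{proof}
Let $v_1,\dots,v_m$ be light vectors that span $\Lambda$. Put $F_0:=\Lambda^\perp$ and $F_i:=\lin\{Rv_i:R\in\mathcal R\}$ for $i\ge1$. All of these spaces have dimension at most $k$.

\emph{Case 1: $\mathcal R=(P_t)$.} Apply Lemma~\ref{lem:span} to the $m+1$ families $L^i_t:=F_i\cap\range P_t$, and let $J$ be the resulting set. Fix $t\in J$ and $T\in\binom Jk$. For every $i$,
\begin{equation}\label{eq:case1}
L^i_t\subseteq\sum_{s\in T}L^i_s\subseteq\sum_{s\in T}\range P_s\subseteq\nullspace Q_T .
\end{equation}
For $i\ge1$ we have $P_tv_i\in L^i_t$, so $Q_TP_t$ vanishes on $\Lambda$. Its adjoint $P_tQ_T$ therefore has range in $\Lambda^\perp$, and hence in $L^0_t$. Now \eqref{eq:case1} with $i=0$ gives $Q_TP_tQ_T=0$. By \eqref{eq:psd}, $P_tQ_T=0$.

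\emph{Case 2: $\mathcal R=(Q_T)$.} Let $L^i_t$ be the orthogonal projection of $\range P_t$ onto $F_i$, and apply Lemma~\ref{lem:span} to these families. Fix $t\in J$ and $T\in\binom Jk$. A vector $y\in F_i$ satisfies $P_sy=0$ exactly when $y\perp L^i_s$. If $y\in F_i\cap\range Q_T$, this holds for all $s\in T$. Since $L^i_t\subseteq\sum_{s\in T}L^i_s$, it also holds for $s=t$. Thus
\begin{equation}\label{eq:case2}
F_i\cap\range Q_T\subseteq\nullspace P_t\qquad\text{for every } i.
\end{equation}
For $i\ge1$ the vector $Q_Tv_i$ lies in the left side, so $P_tQ_T$ vanishes on $\Lambda$. Its adjoint $Q_TP_t$ therefore has range in $F_0\cap\range Q_T$. Now \eqref{eq:case2} with $i=0$ gives $P_tQ_TP_t=0$, and again $P_tQ_T=0$.
\end{proof}

\subsection{Neighborly cones need a dense block}

Call a symmetric pattern \emph{$(d,r)$-dense} if at least $d$ of its rows contain at least $d/(r+1)$ positions each. Such a pattern has at least $d^2/(r+1)$ positions.

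\begin{lem}\label{lem:pattern}
Consider a complementary system on a subspace $V\subseteq\R^n$ of codimension $r$. Suppose one of its two families consists of compressions to $V$ of symmetric matrices supported on a common pattern $G$. If $G$ is not $(d,r)$-dense, the system vanishes on some infinite set.
\end{lem}

\begin{proof}
Let $C$ be the set of rows of $G$ with fewer than $d/(r+1)$ positions. By integrality, each has at most $k/(r+1)$ positions. At most $k$ rows lie outside $C$. So the vectors of $V$ supported on $C$ form a subspace $\Lambda_0$ of codimension at most $k$ in $V$.

Within $\R^C$, the space $\Lambda_0$ is defined by $r$ linear equations. By Gaussian elimination it has a basis of vectors with at most $r+1$ nonzeros. Let $v$ be one of them. For all $B$ supported on $G$, the vectors $Bv$ are supported on a common set of at most $(r+1)\cdot k/(r+1)=k$ coordinates. Their projections onto $V$ therefore span a space of dimension at most $k$. Hence $v$ is light, and Lemma~\ref{lem:light} applies.
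\end{proof}

The hypotheses remain true when the index set shrinks to an infinite subset. So finitely many such systems with the same index set vanish on a \emph{common} infinite set.

\begin{thm}\label{thm:dense}
Every formulation of a $(d-1)$-neighborly cone has a block $j$ whose pattern is $(d,r_j)$-dense. In particular, a formulation whose defects are all at most $r$ has at least $d^2/(r+1)$ nonzeros, and a strictly feasible formulation has at least $d^2$.
\end{thm}

\begin{proof}
Let $(\mu_t)$ and $(\nu_T)$ be as in the definition of neighborliness. For each member of the family in $\K$, choose a feasible point that projects onto it. For each member of the family in $\K^*$, choose multipliers by Lemma~\ref{lem:mult}.

Put $E_j:=V_j$ for $j\le p$ and $E_j:=\R^{n_j}$ for $j>p$, so that $E_j$ has codimension $r_j$. Let $P^j_t$ and $Q^j_T$ be the compressions to $E_j$ of the $j$th matrices chosen for $\mu_t$ and $\nu_T$. They are PSD. Since every feasible $X_j$ has range in $E_j$, \eqref{eq:mult} gives
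\begin{equation}\label{eq:split}
\langle\mu_t,\nu_T\rangle=\sum_{j=1}^N\Tr P^j_tQ^j_T .
\end{equation}
For $t\in T$ the sum is zero, so every term is zero. By \eqref{eq:psd}, each block yields a complementary system. One of its families comes from matrices supported on $G_j$: the multipliers if $j\le p$, and the feasible points if $j>p$.

Suppose no $G_j$ is $(d,r_j)$-dense. By Lemma~\ref{lem:pattern}, all $N$ systems vanish on a common infinite set $J$. Then \eqref{eq:split} is zero for $T\in\binom Jk$ and $t\in J\setminus T$, a contradiction.
\end{proof}

\paragraph{Discussion}
Among strictly feasible formulations of $\Pd$, the Gram formulation has the smallest possible pattern. Linear inequalities are blocks of order one, and second-order cone constraints are LMIs in which all rows but one have at most two entries. For $d\ge3$ neither is $(d,0)$-dense, so no number of them removes the need for a dense block.

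\section{Formulation of sparse problems and their fill-in}\label{sec:sparse}

\subsection{From circuits to formulations}

A \emph{circuit} has input nodes $x_0,\dots,x_{d-1}$ followed by a sequence of nodes called gates. A \emph{linear gate} computes $\alpha g'+\beta g''$ and a \emph{product gate} computes $g'g''$, where $g',g''$ are earlier nodes and $\alpha,\beta$ are real scalars. A linear gate may omit its second operand. There are no constant inputs.

\begin{prop}\label{prop:circuit}
Suppose a circuit with $M$ gates computes a map $q:\R^d\to\R^m$ whose components are quadratic forms. Then the convex cone generated by $q(\R^d)$ has a formulation in equation form with the following properties.
\begin{enumerate}
\item It has $O(M+d+m)$ nonzeros, and each row of its pattern has at most seven positions.
\item Its minimal face has order $d$ and is exposed by a certificate $S=\sum_g h_gh_g^T$, where each $h_g$ has at most three nonzeros.
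\item If all scalars of the circuit are $\pm1$, then so are all nonzeros of the formulation and of the $h_g$.
\end{enumerate}
\end{prop}

\begin{proof}
If a node is used $e$ times as an operand, attach to it a chain of $e$ linear gates that copy its value, and let each copy serve one use. There are now at most $3M$ gates, each node feeds at most two gates, and the operands of a gate are distinct nodes. Let $n$ be the number of nodes, and let $o(1),\dots,o(m)$ be the output nodes.

Each node $g$ computes a polynomial with no constant term. As in Strassen's homogenization \cite{St}, we track its linear part $\ell_g$ and its quadratic part $q_g$. At the input $x_i$ they are $x_i$ and $0$. At a linear gate they combine linearly. At a product gate, $\ell_g=0$ and $q_g=\ell_{g'}\ell_{g''}$.

Index the unit vectors $e_g$ of $\R^n$ by the nodes. Put $h_g:=e_g-\alpha e_{g'}-\beta e_{g''}$ for a linear gate and $h_g:=e_g$ for a product gate. The formulation is
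\begin{equation}\label{eq:sparse}
\begin{array}{ll}
h_gh_g^T\cdot X=0 & \text{for each gate } g,\\
z_g=0 & \text{for each input } g,\\
z_g=\alpha z_{g'}+\beta z_{g''} & \text{for each linear gate } g,\\
z_g=X_{g'g''}+X_{g''g'} & \text{for each product gate } g,\\
u_i=z_{o(i)} & \text{for } i=1,\dots,m,\\
X\in\Sym^n_+ .
\end{array}
\end{equation}
It has at most twelve nonzeros per gate, one per input and two per output. Row $g$ of the pattern has at most one diagonal position, two further positions from the gate $g$, and two from each gate that $g$ feeds. This proves the first and third properties.

Let $U\in\R^{n\times d}$ be defined by $(Ux)_g=\ell_g(x)$. The equations $h_g^Tv=0$ determine $v$ from its input coordinates by the same recursion as the $\ell_g$. So their solution space is $\range U$, which has dimension $d$. For $X\succeq0$, the first line of \eqref{eq:sparse} says that $Xh_g=0$ for all gates. The other equations only define $z$ and $u$ as linear functions of $X$. Hence the feasible matrices are exactly $X=UQU^T$ with $Q\in\Sym^d_+$. Summing the first line over the gates shows that $S$ is a certificate, and $\nullspace S=\range U$. This proves the second property.

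Finally, if $Q=xx^T$, induction over the nodes gives $z_g=2q_g(x)$, and so $u=2q(x)$. By linearity, $u$ ranges over the convex cone generated by $q(\R^d)$.
\end{proof}

\subsection{Sparsity of reduced problems}

Let $q(x)$ be the coefficient vector of $(x_0+x_1\tau+\dots+x_{d-1}\tau^{d-1})^2$. The convex cone generated by $q(\R^d)$ is $\Pd$. We use two known circuits for $q$.

The first evaluates the polynomial at the $D$th roots of unity, where $D$ is the power of two in $[2d,4d)$. It then squares the values and interpolates. With the fast Fourier transform, and with real and imaginary parts stored separately, it has $O(d\log d)$ gates.

The second is given by a theorem of Cantor and Kaltofen \cite{CK}: two polynomials of degree less than $d$ can be multiplied with $O(d\log d\log\log d)$ additions, subtractions and multiplications, and no other operations. All scalars of this circuit are $\pm1$.

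Let $\mathcal T^n$ be the cone generated by the matrices $hh^T$, where $h\in\{0,\pm1\}^n$ has at most three nonzeros. It is a polyhedral approximation of the type defined in \cite[Section 3.2]{PP}. Allowing only two nonzeros would give the diagonally dominant cone.

\begin{thm}\label{thm:main}
The following statements hold.
\begin{enumerate}
\item The cone $\Pd$ has a formulation in equation form with $O(d\log d)$ nonzeros whose minimal face is exposed by one certificate of factor width at most three.
\item It also has such a formulation with $O(d\log d\log\log d)$ nonzeros, all $\pm1$, in which every certificate of maximum rank in $\mathcal T^n$ exposes the minimal face.
\item Every strictly feasible formulation of $\Pd$ has at least $d^2$ nonzeros. Every formulation with defects at most $r$ has at least $d^2/(r+1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:circuit} to the two circuits. For the second, $S\in\mathcal T^n$ and $S$ has rank $n-d$. Every certificate vanishes on $\range U$, because $UU^T$ is feasible. So a certificate of maximum rank in $\mathcal T^n$ has null space exactly $\range U$. The third statement follows from Theorem~\ref{thm:dense} and \eqref{eq:munu}.
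\end{proof}

Taking $d$ to be a small constant multiple of $s/\log s$ gives the following.

\begin{cor}\label{cor:fill}
For all large $s$ there is a formulation in equation form with at most $s$ nonzeros, whose minimal face is exposed by one certificate of factor width at most three, such that every strictly feasible formulation of the same set has $\Omega(s^2/\log^2s)$ nonzeros.
\end{cor}

\paragraph{Discussion}
A certificate of maximum rank in $\mathcal T^n$ is found by the linear program of \cite[Section 3.3]{PP}. On the second formulation, partial facial reduction therefore reaches the minimal face in one iteration. The obstacle is writing the reduced problem down. Stopping at an intermediate face of order $d+r$ leaves defect $r$, so the bound $d^2/(r+1)$ still applies.

\subsection{An upper bound}

The exponent in Corollary~\ref{cor:fill} cannot be raised, even for certificates of unrestricted width. A row of $X$ that is empty in the pattern can be deleted along with its column, so we assume there are none.

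\begin{prop}\label{prop:upper}
Consider a formulation in equation form with $s$ nonzeros whose minimal face is exposed by one certificate $S$. The same set has a strictly feasible formulation in equation form with at most $s+2s^2$ nonzeros and a block of order $\dim\nullspace S$.
\end{prop}

\begin{proof}
The order $n$ of $X$ is at most $s$. As in Lemma~\ref{lem:mult}, $S$ is supported on the pattern, so $\nnz(S)\le s$. Choose a basis matrix $U$ of $\nullspace S$ whose rows in some index set $C$ form an identity matrix. A symmetric matrix with $SX=0$ satisfies $X=UX_{CC}U^T$. It is therefore PSD exactly when its principal submatrix $X_{CC}$ is.

Make $X_{CC}$ the matrix variable, treat the other entries of $X$ as free scalars, and add the equations $SX=0$. The feasible set is unchanged. The new equations have $n\nnz(S)$ terms, each costing at most two nonzeros. Some feasible $X$ has range $\nullspace S$, and for this matrix $X_{CC}\succ0$.
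\end{proof}

\section{Recovery of dual solutions}\label{sec:dual}

Strict feasibility is sufficient for strong duality but not necessary. One might therefore look for a sparse degenerate formulation whose dual solutions can be recovered after facial reduction, as in \cite[Section 5]{PP}. Failing that, one might look for a sparse extended dual. For $\Pd$ we rule out both.

\subsection{The ordinary dual}

Given a formulation \eqref{eq:form} of $\Pd$, the minimum of a polynomial $f$ of degree $2d-2$ is the value of the SDP
\begin{equation}\label{eq:polymin}
\text{maximize }\gamma\quad\text{subject to}\quad u=f-\gamma\ \text{ and \eqref{eq:form}}.
\end{equation}
With the Gram formulation, any global minimizer $t$ of $f$ gives a dual solution $\mu_t$ with zero duality gap.

\begin{thm}\label{thm:dual}
Consider a formulation of $\Pd$ in which no pattern is $(d,0)$-dense, for instance one with fewer than $d^2$ nonzeros. There is a finite set $\Theta\subset\R$ with the following property. If $f$ has degree $2d-2$ and a unique global minimizer $t$, and $t\notin\Theta$, then the Lagrangian dual of \eqref{eq:polymin} has no solution with zero duality gap. These conditions hold for almost every $f$ with positive leading coefficient.
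\end{thm}

\begin{proof}
Let $\Theta$ be the set of $t\in\R$ for which there are PSD matrices $B_1,\dots,B_N$ with
\begin{equation}\label{eq:theta}
\langle\mu_t,u\rangle=\sum_jB_j\cdot X_j\qquad\text{on }\Aff .
\end{equation}
As in Lemma~\ref{lem:mult}, $B_j$ is then supported on $G_j$ for $j\le p$. Suppose $\Theta$ is infinite. Choose such multipliers for each $t\in\Theta$, and a feasible point with $u=\nu_T$ for each $T\in\binom\Theta k$. Every block now gives a complementary system on the whole space $\R^{n_j}$, with one family supported on $G_j$. By Lemma~\ref{lem:pattern} with $r=0$, these systems vanish on a common infinite set. This contradicts $\langle\mu_t,\nu_T\rangle>0$ for $t\notin T$. So $\Theta$ is finite.

Now let $f$ have degree $2d-2$, unique minimizer $t$ and minimum $\gamma^*$. A dual solution with zero gap gives PSD matrices $B_j$ and a vector $\lambda$ such that
\[
\gamma+\sum_jB_j\cdot X_j+\langle\lambda,f-\gamma-u\rangle=\gamma^*
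\]
for all real $\gamma$ and all points of $\Aff$. The coefficient of $\gamma$ shows that $\lambda_0=1$. Put $f^*:=f-\gamma^*\in\Pd$ and set $\gamma=\gamma^*$. Then
\[
\langle\lambda,u\rangle-\langle\lambda,f^*\rangle=\sum_jB_j\cdot X_j\qquad\text{on }\Aff .
\]
The left side is therefore nonnegative for all $u\in\Pd$. Taking $u=0$ and $u=2f^*$ gives $\langle\lambda,f^*\rangle=0$, and hence $\lambda\in\Pd^*$.

The cone $\Pd^*$ is generated by the $\mu_s$, $s\in\R$, together with $\mu_\infty:=(0,\dots,0,1)$. No closure is needed, since after normalization these vectors form a compact set on which $\langle\cdot,1+\tau^{2d-2}\rangle$ is positive. Every generator except $\mu_t$ has positive inner product with $f^*$. So $\lambda=\mu_t$, equation \eqref{eq:theta} holds, and $t\in\Theta$.

For the last claim, let $f$ have positive leading coefficient. The function $\epsilon\mapsto\min_\tau(f(\tau)+\epsilon\tau)$ is finite and concave, and every minimizer $\tau$ is a supergradient. So the minimizer is unique for all but countably many $\epsilon$. By Fubini's theorem, almost every $f$ has a unique minimizer. If it lies in $\Theta$, then $f$ lies in one of the finitely many hyperplanes $f'(t)=0$, $t\in\Theta$.
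\end{proof}

\subsection{Extended duals}

Consider minimizing $\langle c,u\rangle$ over a formulation of $\Pd$. The value is zero if $c\in\Pd^*$ and $-\infty$ otherwise. An \emph{exact} dual attains the primal value when it is finite and is infeasible when the primal is unbounded. It is thus feasible exactly when $c\in\Pd^*$.

In Ramana's dual \cite{Ra}, and in the extended duals of \cite{Pa13} and \cite[Section 5.2]{PP}, the vector $c$ enters the constraints affinely and only through their constant terms. The constraints of any exact semidefinite dual with this property are a formulation of $\Pd^*$, with $c$ in the role of $u$. Such a formulation may have large defects, so Theorem~\ref{thm:dense} is not enough. We need one more lemma.

\begin{lem}\label{lem:dim}
Suppose a complementary system satisfies $P_tQ_T\ne0$ whenever $t\notin T$. Then the operators $Q_T$ span a space of dimension at least $d(d+1)/2$.
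\end{lem}

\begin{proof}
By Lemma~\ref{lem:span}, we may shrink $I$ so that the ranges of the $P_t$ have the same sum $L$ over every infinite subset of $I$. Fix distinct $t_0,\dots,t_k\in I$. For $0\le i\le k$ let
\[
\mathcal Q_i:=\lin\{Q_T: t_0,\dots,t_{i-1}\in T\},\qquad \mathcal W_i:=\{QP_{t_i}:Q\in\mathcal Q_i\},
\]
and let $\mathcal Q_{k+1}:=\{0\}$. The map $Q\mapsto QP_{t_i}$ vanishes on $\mathcal Q_{i+1}\subseteq\mathcal Q_i$. Hence $\dim\mathcal Q_0\ge\sum_{i=0}^k\dim\mathcal W_i$, and it suffices to show that $\dim\mathcal W_i\ge d-i$.

Suppose instead that $\dim\mathcal W_i\le k-i$, and let $I':=I\setminus\{t_0,\dots,t_i\}$. Consider the subspaces $\{W\in\mathcal W_i:P_sW=0\}$ for $s\in I'$. By the bound on $\dim\mathcal W_i$, their intersection equals the intersection over some set $T'\subset I'$ of exactly $k-i$ indices. Put
\[
T:=\{t_0,\dots,t_{i-1}\}\cup T',\qquad W:=Q_TP_{t_i}\in\mathcal W_i .
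\]
Then $P_sW=0$ for $s\in T'$, and hence for all $s\in I'$. Since $I'$ is infinite, $\range W$ is orthogonal to $L$, which contains $\range P_{t_i}$. Thus $P_{t_i}Q_TP_{t_i}=0$. By \eqref{eq:psd}, $P_{t_i}Q_T=0$, although $t_i\notin T$. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:ext}
In every formulation of $\Pd^*$, whatever its defects, the patterns have at least $d(d+1)/2$ positions in total. In particular, the formulation has at least that many nonzeros.
\end{thm}

\begin{proof}
If the pattern of some LMI is $(d,0)$-dense, it has at least $d^2$ positions and we are done. Otherwise, form the complementary systems in the proof of Theorem~\ref{thm:dense}, using \eqref{eq:munu}. Here $\mu_t$ lies in the formulated cone, so the operators $Q^j_T$ come from multipliers.

By Lemma~\ref{lem:pattern}, the systems of all LMIs vanish on a common infinite set $J$. By \eqref{eq:split}, the direct sums $P_t:=\bigoplus_{j\le p}P^j_t$ and $Q_T:=\bigoplus_{j\le p}Q^j_T$, indexed by $J$, satisfy the hypothesis of Lemma~\ref{lem:dim}. Each $Q^j_T$ with $j\le p$ is the compression of a matrix supported on $G_j$. Therefore
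\[
\frac{d(d+1)}2\le\dim\lin\{Q_T\}\le\sum_{j\le p}|G_j| .\qedhere
\]
\end{proof}

\paragraph{Discussion}
The first SDP of Theorem~\ref{thm:main} has $O(d\log d)$ nonzeros, but every exact dual of the kind described above has $\Omega(d^2)$. The least order of a semidefinite description is the same for a closed convex cone and its dual \cite{GPT,Av}. The least number of nonzeros can differ almost quadratically.

The whole cost comes from the boundary of $\Pd^*$. The ordinary dual of \eqref{eq:sparse} consists of linear equations and one LMI, and it has the same nonzeros as \eqref{eq:sparse} apart from those of $c$. On $\Aff$ we can write $\langle c,u\rangle=C\cdot X$, where $x^TU^TCUx=2\langle c,q(x)\rangle$. If $c$ is interior to $\Pd^*$, then $C$ is positive definite on $\range U=\nullspace S$. By Finsler's lemma, $C+\alpha S\succeq0$ for large $\alpha$, so the ordinary dual is feasible. Hence $\Pd^*$ is the \emph{closure} of a set that has a formulation with $O(d\log d)$ nonzeros.

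\section{Examples}\label{sec:examples}

\subsection{Sums of squares in several variables}

Fix $d$ distinct monomials in $m$ variables, and let $\Sigma$ be the cone of sums of squares of their linear combinations. Let $b$ be an integer greater than twice every exponent that occurs. On the curve $t\mapsto(t,t^b,\dots,t^{b^{m-1}})$, the monomials become distinct powers of $t$.

For each set $T$ of $d-1$ positive numbers, some nonzero combination $g_T$ of the monomials vanishes at the corresponding points of the curve. By Descartes' rule of signs, it vanishes for no other positive $t$. The squares $g_T^2$ and the evaluations along the curve show that $\Sigma$ is $(d-1)$-neighborly. So for every monomial basis, the Gram formulation has the smallest pattern among strictly feasible formulations of $\Sigma$.

Now fix $m$ and take all monomials of degree at most $\delta$. With $b=2\delta+1$, the same substitution reduces squaring to the squaring of a univariate polynomial of degree less than $b^m=O(d)$. Proposition~\ref{prop:circuit} gives a formulation of $\Sigma$ with $O(d\log d)$ nonzeros. The gap of Theorem~\ref{thm:main} thus occurs in every fixed number of variables.

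\subsection{The PSD cone}

For the monomials of degree one in $d$ variables, $\Sigma$ is $\Sym^d_+$. By Theorem~\ref{thm:dense}, $\Sym^d_+$ is not the projection of a set defined by linear equations and LMIs with fewer than $d$ entries in each row, however many and however large the LMIs are. The case of LMIs of order less than $d$ is Averkov's theorem \cite{Av}. On the other hand, apply the closure argument of Section~\ref{sec:dual} to a circuit for $x\mapsto xx^T$. It shows that $\Sym^d_+$ is the closure of a projection of this type with at most seven entries per row, for every $d$.

\subsection{Direct substitution}

The reduction in \cite[Section 6.2]{PP} substitutes $X=U\hat XU^T$ into each equation and makes no other change. This can cost far more than the bound of Proposition~\ref{prop:upper}, for every choice of basis.

Take \eqref{eq:sparse} for the Fourier circuit, where each value $\rho+i\sigma$ is squared by forming $\rho^2$, $\sigma^2$ and $\rho\sigma$. A basis of the minimal face corresponds to a basis $x^1,\dots,x^d$ of the real polynomials of degree less than $d$. Let $\ell$ be one of the $2D<8d$ linear forms $\rho,\sigma$. The equation of the gate that squares $\ell$ has reduced data matrix $2y_\ell y_\ell^T$, where $y_\ell:=(\ell(x^1),\dots,\ell(x^d))^T$. Each $x^i$ is nonzero at no fewer than $D-d+1>d$ of the roots of unity, so $\sum_\ell\nnz(y_\ell)\ge d^2$. By the Cauchy--Schwarz inequality, the reduced problem has at least
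\[
\sum_\ell\nnz(y_\ell)^2\ge\frac{d^4}{8d}=\frac{d^3}{8}
\]
nonzeros.

\section{Conclusion}

Two is the largest factor width at which facial reduction can always preserve sparsity. At width three, one step applied to an SDP in equation form can force a nearly quadratic increase in nonzeros in every strictly feasible reformulation. For the same example, dual attainment and exact duals carry a cost of the same order.

These bounds concern exact formulations and explicitly stored data. They do not apply to approximate formulations, and they do not bound the running time of solvers that handle structured dense data implicitly.

A factor of order $\log^2s$ remains between Corollary~\ref{cor:fill} and Proposition~\ref{prop:upper}. Any smaller circuit for squaring polynomials narrows it. Conversely, improving Proposition~\ref{prop:upper} to $o(s^2)$ would prove that polynomial multiplication has no real circuits of linear size, which to our knowledge is open.

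\end{document}
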